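# Replacement Endpoints Are Optimal Among Learned Surrogates in Every Convex Model

Claude

*Autonomous unpublished manuscript*

**Summary.** A surrogate endpoint is learned in one study and recorded in a later trial whose treatments were unknown when the surrogate was chosen. A minimal requirement is that some analysis of the recorded values recovers the sign of the clinical effect. A much stronger one is that the ordinary difference in arm means estimates the effect itself. We prove that the two requirements are attainable at the same order of accuracy, apart from the error that would remain if the future trial were known. The result holds in finite samples, for every convex model and every convex family of future trials. It holds even if the sign may be found by an analyst who is told the true outcome model. Hence no recalibration or re-targeting of a low-dimensional learned surrogate improves on the rate of the best replacement endpoint. We show that convexity cannot be dropped. For regular regression classes we then give a necessary and sufficient condition for root-n inference in future trials, and for convex combinations of a library we find the largest future trial that a current trial can support.

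**Keywords:** Convex model; Kolmogorov width; Minimax theory; Replacement endpoint; Super-learner; Surrogate paradox; Targeting.

## 1. Introduction

Price, Gilbert, and van der Laan (2018) proposed learning a surrogate by regressing the clinical outcome on everything measured by an intermediate time. Under their transportability conditions, the true regression function replaces the clinical outcome in any future trial. The treatment effect on it is the clinical effect, so the surrogate paradox cannot occur. For the *estimated* surrogate they proved efficiency in the current trial only. They noted that their targeting step does not carry over to a new trial, and they left inference there open.

Once the surrogate is estimated, it is not clear that a replacement endpoint is the right goal. The future trial could record a few learned scores, recalibrate them, match on them, or use them to re-target the original data. Scores that are badly biased as endpoints might still carry the information needed for such an analysis.

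In Sections 2 and 3 we show that this freedom does not improve the attainable accuracy. Suppose that $r$ learned endpoints, recorded on $m$ participants per arm, let an analyst who knows the true model find the sign of every clinical effect of size at least $\varepsilon$. Let $\omega$ be the error with which the current study could estimate the effect of a *known* future trial. We obtain one endpoint, computed from the current study alone, whose difference in arm means has error of order
$$r^{3/2}(\varepsilon+\omega+m^{-1/2}).$$
Conversely, neither $\omega$ nor the best $\varepsilon$ can be beaten. The proof hides the real study among simulated ones and targets the endpoint at simulated future trials.

Section 4 gives consequences for confidence intervals and for combining learners, and shows that convexity is needed. Sections 5 and 6 derive limits that bind every analysis of every low-dimensional learned surrogate. Section 7 discusses what remains open.

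### 1.1 Connection to earlier work

Replacement endpoints go back to Prentice (1989), and the paradox is studied by Chen, Geng, and Jia (2007) and VanderWeele (2013). Athey et al. (2019) and Chen and Ritzwoller (2023) obtain efficient inference by pooling the raw markers of both studies. Margueritte et al. (2026) argue for endpoints that are fixed before the trial and analysed like the clinical outcome, and they learn such endpoints for a known trial population. Stijven and Gilbert (2026) evaluate an estimated surrogate index across trials. Adjustment for a learned score alone appears in Hansen (2008) and Benkeser, Cai, and van der Laan (2020).

Bickel and Ritov (2003) and Kim et al. (2022) ask when one fitted function can be plugged into many functionals. Derumigny and Schmidt-Hieber (2023) give lower bounds for the underlying bias–variance trade-off. These results take the plug-in analysis as given. To our knowledge, its optimality among all analyses of a learned summary has not been established before.

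The closest mathematical precedent is the near-optimality of affine estimators of a known linear functional over a convex model (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Lemma 1 is a version of that result. Here the functional is unknown when the endpoint is learned, and the analyst's knowledge of the truth must also be removed. Hiding one instance among independent copies is the idea behind round elimination in communication complexity (Miltersen et al., 1998). The leave-one-out leverage argument is standard in least squares (e.g., Forster and Warmuth, 2002).

## 2. Statistical Formulation of Learning a Surrogate for a Future Trial

Let $X\in\mathcal X$ collect the baseline covariates and intermediate outcomes. All participant-level variables take finitely many values, and no constant below depends on how many. We write $Qf$ for the mean of $f$ under $Q$, and $C,c$ for positive constants.

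The current study yields independent observations $D=(O_1,\dots,O_n)$ with laws $P=(P_1,\dots,P_n)$. A parameter is a pair $s=(P,\psi)$, where $\psi:\mathcal X\to[-1,1]$ is the unknown valid surrogate. The model $\mathcal M$ is a compact **convex** set of such pairs. A convex combination mixes each $P_i$ and averages $\psi$. Examples, each with $\psi$ in any closed convex class, are:

1. $\psi=E(Y\mid X)$, with the current study's markers either conditioned on or drawn from a known law.
2. The same, with $\psi$ only required to lie within a given distance of $E(Y\mid X)$.
3. Several completed trials with known marker laws, where only the treatment effects on $Y$ and on $\psi$ must agree (compare Bibaut, Kallus, and Lal, 2024).

A future trial is a pair $Q=(Q^0,Q^1)$ of marker laws, with $m$ participants per arm, sampled independently of $D$. Put
$$\Delta_Qf=Q^1f-Q^0f,\qquad \bar Q=(Q^0+Q^1)/2,\qquad \sigma_Q^2(f)=\operatorname{Var}_{\bar Q}f .$$
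The clinical effect is $\tau=\Delta_Q\psi$. The family $\mathcal Q$ of possible future trials is convex and closed under exchanging the arms. Thus treatments may be mixed and arms may be relabelled.

**Replacement endpoints.** A possibly randomized function $\psi_n$ computed from $D$ is a *replacement endpoint with accuracy $\delta$ at level $\alpha$* if, for all $s\in\mathcal M$ and $Q\in\mathcal Q$,
$$\Pr\big\{|\Delta_Q\psi_n-\tau|\le\delta\ \text{ and }\ \sigma_Q(\psi_n)\le\delta\sqrt m\big\}\ge1-\alpha. \tag{1}$$
On this event the difference in arm means of $\psi_n$ has bias at most $\delta$ and variance at most $2\delta^2$.

**General learned surrogates.** A *design of rank $r$* computes $g:\mathcal X\to\mathbb R^r$ from $D$, possibly with randomization. The future trial then returns one of two kinds of report.

- *Categorical.* Each $g(x)$ is a probability vector. Every participant is assigned a level in $\{1,\dots,r\}$ drawn from $g(X)$, and all individual levels are reported by arm. This covers rounded scores and their cross-classification with strata.
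- *Means.* The trial reports its $r$ differences in means, in the normal form $N\{\Delta_Qg,\ 2\operatorname{Cov}_{\bar Q}(g)/m\}$.

Some limit on precision is necessary, because one exact real number can encode all of $X$.

The design has *resolution $\varepsilon>0$ at level $\alpha$* if some rule returns the sign of $\tau$ with probability at least $1-\alpha$ for all $s,Q$ with $|\tau|\ge\varepsilon$. The rule may use $D$, $g$ and the report. **It may also use the true $s$, including $\psi$, and the pooled law $\bar Q$.** Only the choice of $g$ must be made without them.

Finally, with $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, define the modulus of continuity
$$\omega=\sup\Big\{|\Delta_Q(\psi-\psi')|:\ Q\in\mathcal Q,\ s,s'\in\mathcal M,\ \sum_iH^2(P_i,P_i')\le1\Big\}.$$

## 3. A Surrogate That Determines the Sign of the Effect Can Be Turned Into a Replacement Endpoint

### 3.1 Estimating the effect of a known future trial

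**LEMMA 1:** *For every $\eta>\omega$ and $Q\in\mathcal Q$, some estimator $\hat\tau_Q(D)$ has mean squared error at most $9\eta^2$ throughout $\mathcal M$.*

*Proof.* For functions $\phi=(\phi_1,\dots,\phi_n)$ let
$$G(\phi;s,s',s'')=\Delta_Q(\psi-\psi')-\sum_i(P_i-P_i')\phi_i+\eta^{-1}\sum_i\operatorname{Var}_{P_i''}\phi_i .$$
This is convex in $\phi$ and concave on $\mathcal M^3$. Its infimum over $\phi$ is $\Delta_Q(\psi-\psi')-\eta\chi^2/4$, where
$$\chi^2=\sum_{i,o}\{P_i(o)-P_i'(o)\}^2/P_i''(o).$$

If $\chi<\infty$, put $\lambda=1/\max(2,\chi)$. The parameters $(1-\lambda)s''+\lambda s$ and $(1-\lambda)s''+\lambda s'$ satisfy $\sum_iH^2\le\lambda^2\chi^2/\{4(1-\lambda)\}\le1$. Hence $\Delta_Q(\psi-\psi')\le\eta\max(2,\chi)$, and the infimum is at most $2\eta$.

By the minimax theorem (Sion, 1958), some $\phi$ has $G\le3\eta$ on all of $\mathcal M^3$. Taking $s=s'$ shows that $\sum_i\phi_i(O_i)$ has variance at most $3\eta^2$. Dropping the variance term shows that its bias ranges over an interval of length at most $3\eta$. Add a constant to centre that interval. ∎

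### 3.2 A correct sign rule forces a good linear rule

Fix $\psi$, $\varepsilon$ and trials $Q_1,\dots,Q_J\in\mathcal Q$. Write $\Delta_j=\Delta_{Q_j}$, $\sigma_j=\sigma_{Q_j}$ and $t_j=\Delta_j\psi$. We seek $w\in\mathbb R^r$ with
$$\frac1J\sum_{j=1}^J\Big[\{\Delta_j(w^\top g)-t_j\}^2+\frac{\sigma_j^2(w^\top g)}m\Big]\le3600\,J\varepsilon^2. \tag{2}$$
If $\|t\|_1<4J\varepsilon$, then $w=0$ satisfies (2).

**LEMMA 2:** *Suppose $\|t\|_1\ge4J\varepsilon$. There is a distribution $\nu$ on $\mathcal Q$, not depending on $g$, under which $|\tau|=\varepsilon$ and $\bar Q$ is constant, with the following property. For any fixed $g$, if some rule based on the report has $\nu$-average sign error at most $1/4$, then some $w$ satisfies (2).*

*Proof.* For $c\in[-1,1]^J$, let $Q(c)\in\mathcal Q$ give weight $(1+c_j)/(2J)$ to $Q_j$ and weight $(1-c_j)/(2J)$ to $Q_j$ with its arms exchanged. Its pooled law is $\mu=J^{-1}\sum_j\bar Q_j$ for every $c$, and its clinical effect is $c^\top t/J$.

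Let $B$ be the $r\times J$ matrix with columns $\Delta_jg$. Let $\Gamma=\operatorname{diag}(\mu g)$ for a categorical report and $\Gamma=\operatorname{Cov}_\mu(g)$ for a report of means. In both cases the columns of $B$ lie in the range of $\Gamma$, and
$$w^\top\Gamma w\ \ge\ \operatorname{Var}_\mu(w^\top g)\ \ge\ J^{-1}\sum_j\sigma_j^2(w^\top g). \tag{3}$$
With $\Gamma^+$ the pseudo-inverse, define the norm
$$N(y)^2=\|y\|_2^2+mJ^{-2}\,y^\top B^\top\Gamma^+By .$$

Let $L_c$ be the law of the report under $Q(c)$. If $\|c\|_\infty\le1/2$ and $\|y\|_\infty\le1/2$, then
$$\mathrm{KL}(L_{c+y}\,\|\,L_c)\le N(y)^2. \tag{4}$$
For means, this follows from the formula for normal laws with equal covariance. For a categorical report, each arm of $Q(c)$ dominates $\mu/2$, and the shift changes its level probabilities by $\pm By/(2J)$. Bounding KL by the chi-squared divergence and summing over the $2m$ participants gives (4).

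Now let $u_1,\dots,u_J$ be independent with density $p(u)=8\cos^2(4\pi u)$ on $[-1/8,1/8]$. Since $\int\{(\sqrt p)'\}^2=16\pi^2$, the Hellinger bound on total variation gives $\mathrm{TV}(u,u+y)\le4\pi\|y\|_2$. Put
$$c^{\pm}(u)=u-(u^\top t\mp J\varepsilon)\,\frac{\operatorname{sign}(t)}{\|t\|_1}.$$
Then $\|c^\pm(u)\|_\infty\le1/2$, and $Q\{c^\pm(u)\}$ has effect $\pm\varepsilon$. Let $\nu$ be the law of this trial when the sign is a fair coin.

Suppose that $y^\top t=2J\varepsilon$ and $N(y)\le1/30$. Then $c^+(u+y)=c^-(u)+y$. By (4) and Pinsker's inequality, the two mixture laws of the report are within total variation
$$4\pi/30+1/(30\sqrt2)<1/2 .$$
Every rule would then have average error above $1/4$. So no such $y$ exists, and by homogeneity $|y^\top t|\le60J\varepsilon\,N(y)$ for all $y$.

The norm $N(y)$ is the Euclidean norm of $(y,\ \sqrt m\,J^{-1}(\Gamma^+)^{1/2}By)$. By duality there are vectors $e,v$ with
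$$t=e+\sqrt m\,J^{-1}B^\top(\Gamma^+)^{1/2}v,\qquad \|e\|_2^2+\|v\|_2^2\le(60J\varepsilon)^2 .$$
Take $w=\sqrt m\,J^{-1}(\Gamma^+)^{1/2}v$. By (3), the left side of (2) is at most $\|e\|_2^2/J+\|v\|_2^2/J^2\le3600J\varepsilon^2$. ∎

### 3.3 Targeting at simulated future trials

The weights in Lemma 2 depend on the unknown $\psi$ and on the future trials. We now remove both dependences.

Suppose a design of rank $r$ has resolution $\varepsilon$ at level $\alpha$. Put $J=\lceil2r/\alpha\rceil$ and $\eta=\omega+m^{-1/2}$. For the moment, let the true pair $(s_1,Q_1)$ be drawn from a known, finitely supported prior, and call the real data $D_1$.

1. **Simulate.** Draw $(s_j,Q_j)$, $j=2,\dots,J$, independently from the prior. Simulate a current study $D_j$ from each $s_j$.
2. **Blend.** Independently for each $i$, take the $i$th record from one of $D_1,\dots,D_J$ chosen uniformly. Apply the design to this blended study to obtain $g$.
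3. **Target.** Define
$$\hat t_j=\frac1J\sum_{k=1}^J\hat\tau_{Q_j}(D_k),\qquad \ell_j(w)=\{\Delta_j(w^\top g)-\hat t_j\}^2+\frac{\sigma_j^2(w^\top g)}m .$$
Let $\hat w$ be the minimizer of $\sum_{j\ge2}\ell_j$ of least norm.
4. **Unblend.** Output $\psi_n=J\,\hat w^\top g-\sum_{j\ge2}\psi^{(j)}$, where $\psi^{(j)}$ is the surrogate in $s_j$.

The procedure uses neither $s_1$ nor $Q_1$. The loss $\ell_1$ is defined for the analysis only.

*A good fit to all $J$ trials exists.* Condition on all the pairs $(s_j,Q_j)$. The blended study has exactly the law belonging to $\bar s=J^{-1}\sum_js_j$, which lies in $\mathcal M$ by convexity. Let $\bar\psi$ be its surrogate and $t_j=\Delta_j\bar\psi$.

The distribution $\nu$ of Lemma 2 does not depend on the data, so the design's rule has $\nu$-average error at most $\alpha$. By Markov's inequality, its average error given the blended study and $g$ is at most $1/4$ with probability at least $1-4\alpha$. So some $w$ satisfies (2) with at least that probability.

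Lemma 1 and Jensen's inequality give $E(\hat t_j-t_j)^2\le9\eta^2$ for each $j$. Let $\tilde w$ minimize $\sum_{j\ge1}\ell_j$. Another use of Markov's inequality gives, with probability at least $1-5\alpha$,
$$\frac1J\sum_{j=1}^J\ell_j(\tilde w)\le\Lambda:=7200J\varepsilon^2+18\eta^2/\alpha. \tag{5}$$

*Leaving out the real trial costs little.* Remove the conditioning. The joint law of $g$ and the triples $(s_j,Q_j,D_j)$ is invariant under permutations of $j$, so the functions $\ell_j$ are exchangeable.

Write $\ell_j(w)=\|U_jw-z_j\|_2^2$ and $V=\sum_{j\ge1}U_j^\top U_j$. The values $\ell_j(\tilde w)$ do not depend on the choice of minimizer. The leverages $\operatorname{tr}(U_jV^+U_j^\top)$ sum to at most $r$. By exchangeability and Markov's inequality, each of the following fails with probability at most $\alpha$:
$$\operatorname{tr}(U_1V^+U_1^\top)\le\frac12,\qquad \ell_1(\tilde w)\le\frac1{\alpha J}\sum_{j=1}^J\ell_j(\tilde w),\qquad |\hat t_1-t_1|\le\frac{3\eta}{\sqrt\alpha}. \tag{6}$$

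Assume (5) and (6). The leverage bound gives $U_1^\top U_1\preceq V-U_1^\top U_1$. With $x=\hat w-\tilde w$, the two sets of normal equations give
$$(V-U_1^\top U_1)x=U_1^\top(U_1\tilde w-z_1).$$
Therefore $\|U_1x\|_2^2\le(U_1x)^\top(U_1\tilde w-z_1)$, so $\|U_1x\|_2^2\le\ell_1(\tilde w)$. It follows that
$$\ell_1(\hat w)\le4\ell_1(\tilde w)\le4\Lambda/\alpha .$$

Since $\psi_n-\psi^{(1)}=J(\hat w^\top g-\bar\psi)$ and $|\psi^{(j)}|\le1$, both $|\Delta_1(\psi_n-\psi^{(1)})|$ and $\sigma_1(\psi_n)/\sqrt m$ are at most
$$\delta_0:=J\big(2\sqrt{\Lambda/\alpha}+3\eta/\sqrt\alpha+m^{-1/2}\big)\le C\alpha^{-2}r^{3/2}(\varepsilon+\omega+m^{-1/2}).$$
This holds with probability at least $1-8\alpha$, averaged over the prior.

### 3.4 Removing the prior

We may ignore points of $\mathcal X$ that no future trial charges. By convexity and exchange of arms, $\mathcal Q$ then contains a trial $Q^\circ=(\mu^\circ,\mu^\circ)$ with $\mu^\circ$ of full support.

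Apply Section 3.3 with every $Q$ replaced by $(Q+Q^\circ)/2$. Success for this trial implies
$$|\Delta_Q(\psi_n-\psi)|\le2\delta_0,\qquad \sigma_Q^2(\psi_n)+\sigma_{Q^\circ}^2(\psi_n)\le2m\delta_0^2 .$$
After subtracting its $\mu^\circ$-mean, a successful output therefore lies in the compact set
$$\mathcal K=\{f:\mu^\circ f=0,\ \mu^\circ f^2\le2m\delta_0^2\}.$$
Replace any other output by zero.

Procedures are now maps from the finite set of data values to probability measures on $\mathcal K$. They form a convex, weakly compact set. For each $(s,Q)$, the probability of missing accuracy $2\delta_0$ is affine and lower semicontinuous in the procedure, because the successful outputs form a closed set.

For every finitely supported prior, some procedure has average failure probability at most $8\alpha$. By the minimax theorem, for every finite set of pairs $(s,Q)$ some procedure has failure probability at most $8\alpha$ at each of them. By the finite intersection property, one procedure achieves this at all pairs. This proves part (a) of the main result.

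**THEOREM 1:** *Let $\mathcal M$ and $\mathcal Q$ be as in Section 2, and let $0<\alpha\le1/16$.*

*(a) If some design of rank $r$ has resolution $\varepsilon$ at level $\alpha$, then there is a replacement endpoint with accuracy*
$$C\alpha^{-2}r^{3/2}\big(\varepsilon+\omega+m^{-1/2}\big)$$
*at level $8\alpha$, where $C$ is an absolute constant.*

*(b) Conversely, if a replacement endpoint has accuracy $\delta>0$ at level $\alpha$, then $\omega\le2\delta$, and the endpoint is a design of rank one with resolution $2\delta/\sqrt\alpha$ at level $2\alpha$.*

*Proof of (b).* If $\sum_iH^2(P_i,P_i')\le1$, the two laws of $D$ are within total variation $\sqrt3/2<1-2\alpha$. So some value of $\Delta_Q\psi_n$ is within $\delta$ of both $\Delta_Q\psi$ and $\Delta_Q\psi'$. For the second claim, return the sign of the reported mean difference and apply Chebyshev's inequality on the event in (1). ∎

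## 4. Consequences for Inference and for Combining Learners

### 4.1 Confidence intervals in the future trial

For an analysis that does not use the true $s$, the term $\omega$ disappears.

**COROLLARY 1:** *Let $\alpha\le1/16$. Suppose an estimator $\hat\tau$, computed in any way from $D$, $g$ and the report of a design of rank $r$, satisfies $\Pr(|\hat\tau-\tau|<\varepsilon)\ge1-\alpha$ for all $s,Q$. Then there is a single learned endpoint for which*
$$\text{difference in arm means}\ \pm\ C\alpha^{-5/2}r^{3/2}(\varepsilon+m^{-1/2})$$
*covers $\tau$ with probability at least $1-9\alpha$ for all $s,Q$.*

*Proof.* The sign of $\hat\tau$ gives resolution $\varepsilon$. For fixed $Q$, the report can be simulated from $D$, so the argument for Theorem 1(b) gives $\omega\le2\varepsilon$. Apply Theorem 1(a) and Chebyshev's inequality. ∎

This interval accounts for the error in learning the surrogate. It needs only a published function and a published margin, and no access to the original data.

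### 4.2 Oracle weights can be dispensed with

Cross-validation combines learners according to prediction error. It cannot measure their bias in an unknown future trial. Theorem 1 nevertheless gives a minimax counterpart of the super-learner's oracle property (van der Laan, Polley, and Hubbard, 2007).

**COROLLARY 2:** *Let $g_1,\dots,g_r$ be learned surrogates and $\alpha\le1/32$. Suppose that for each $s$ there are weights $w(s,D,g)$ such that $w^\top g$ satisfies (1) at that $s$ for all $Q$. Then some replacement endpoint, computed without knowing $s$, has accuracy $C\alpha^{-5/2}r^{3/2}(\delta+\omega+m^{-1/2})$ at level $16\alpha$.*

*Proof.* An analyst who knows $s$ can apply $w$ to the reported means. This gives resolution $2\delta/\sqrt\alpha$ at level $2\alpha$. Apply Theorem 1(a). ∎

### 4.3 What happens when the model is not convex?

Without convexity, a surrogate can be informative although no comparably accurate replacement endpoint exists. The proof is in Appendix A.

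**THEOREM 2:** *Let $n\ge16$ be a fourth power and $m=n^{3/2}$. There are a non-convex regression model and a family $\mathcal Q$ as in Section 2 for which $\omega=O(n^{-1/2})$ and a design of rank one has resolution $O(n^{-1/2})$ at any fixed level. Yet no replacement endpoint has accuracy $n^{-1/4}$ at level $1/3$.*

## 5. Conditions on the Model Under Which a Learned Surrogate Supports Root-n Inference

We now let the future marker laws change freely, subject to overlap, as in the transportability theorems of Price et al. (2018).

The current observations are i.i.d. pairs $(X,Y)$, where $X$ has a known law $P_X$, $Y\in\{-1,1\}$, and $\psi=E(Y\mid X)\in\mathcal F$. The class $\mathcal F$ is closed, convex and symmetric, and its members have mean zero and are bounded by $1/2$. Norms and inner products are those of $L^2(P_X)$. The family $\mathcal Q$ consists of all trials whose density ratios $q^a=dQ^a/dP_X$ satisfy $\|q^a\|^2\le2$.

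For one observation $H^2\ge\|\psi-\psi'\|^2/4$, so $\omega\le4n^{-1/2}$. The effect of a known future trial can therefore always be estimated at the root-n rate.

For an unknown trial, what matters is the Kolmogorov width
$$d_k=d_k(\mathcal F)=\inf_{\dim V\le k}\ \sup_{f\in\mathcal F}\operatorname{dist}(f,V),$$
where $V$ ranges over linear subspaces.

Call $\mathcal F$ *regular* if there is a constant $\kappa$ such that, for every $k$, some operator $T_kf(x)=\langle K_k(\cdot,x),f\rangle$ of rank at most $2k$ satisfies
$$\|T_k\|\le\kappa,\qquad \|K_k(\cdot,x)\|^2\le\kappa k,\qquad f-T_kf\in\kappa\mathcal F,\qquad \|f-T_kf\|\le\kappa d_k$$
for all $x$ and all $f\in\mathcal F$. These are familiar properties of truncated series. The associated series endpoint is
$$\psi_{n,k}(x)=\frac1n\sum_iY_iK_k(X_i,x). \tag{7}$$

In this section and the next, $r$ is fixed and resolution is taken at level $1/16$. Constants may depend on $r$, $\kappa$, the level and the constants in the hypotheses, but not on $|\mathcal X|$. Say that $\mathcal F$ *admits root-n surrogates* if, for every $n$ and $m=n$, some design of rank $r$ has resolution $O(n^{-1/2})$.

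**THEOREM 3:** *(a) If $\mathcal F$ admits root-n surrogates, then $d_k=O(k^{-1/6})$.*

*(b) A regular class admits root-n surrogates if and only if $d_k=O(k^{-1/2})$. In that case (7) with $k=n$ is a replacement endpoint with accuracy $O(n^{-1/2})$.*

The proof is in Appendix B. By part (a), every class that admits root-n surrogates is linearly approximable at a dimension-free rate. By part (b), in a regular class no combination of machine learning and later analysis reaches the root-n rate unless the series endpoint already does.

## 6. Application to Convex Combinations of a Library

Below the threshold of Theorem 3, nonlinear learning helps. Let $\mathcal F$ be the convex hull of $\pm f_1,\dots,\pm f_M$, with $M\ge2$. For $a\ge0$ put
$$k_*=\big\lceil(m\sqrt n)^{1/(1+a)}\big\rceil,\qquad \delta_*=n^{-1/4}(m\sqrt n)^{-a/(2+2a)} .$$

**THEOREM 4:** *Suppose $\mathcal F$ is regular and $d_k\asymp k^{-a}$ for $1\le k\le3k_*$.*

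*(a) At any fixed level, some replacement endpoint has accuracy $O\{\delta_*(\log M)^{1/4}+n^{-1/2}+m^{-1/2}\}$.*

*(b) If $\delta_*\ge C(n^{-1/2}+m^{-1/2})$, then no replacement endpoint has accuracy below $c\delta_*$ at level $1/2$, and no design of rank $r$ has resolution below $c\delta_*$.*

The proof is in Appendix C. For $a<1/2$, and up to powers of $\log M$, a future trial can have its usual precision $m^{-1/2}$ exactly when
$$m\lesssim n^{1/2+a}.$$
In larger trials there are effects many times $m^{-1/2}$ whose sign cannot be reliably recovered. Learning the true $\psi$ afterwards does not help.

For an example, let $e_1,\dots,e_M$ be orthonormal, centred and bounded by $b$. Take $f_j=j^{-a}e_j/(2b)$ and $M\ge6k_*$. Any $k$-dimensional space is at distance at least $2^{-1/2}$ from one of $e_1,\dots,e_{2k}$. So $d_k\asymp k^{-a}$ for $k\le M/2$, and projection on the first $\min(2k,M)$ features shows regularity. With Fourier features of $d$ markers, this is a discrete Barron (1993) class of smoothness $\beta$, with $a=\beta/d$.

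The loss comes from summarizing the markers. With the raw markers of both trials, one can choose weights $\gamma_i$ of bounded mean square so that $n^{-1}\sum_i\gamma_if_j(X_i)$ matches every observed mean difference in $f_j$ as closely as possible. By the maximal inequality, the weights $(q^1-q^0)(X_i)$ have imbalance of order $\sqrt{\log M}\,(n^{-1/2}+m^{-1/2})$ in probability. The estimator $n^{-1}\sum_i\gamma_iY_i$ then has error of that order for every $a$. This is the balancing argument of Athey, Imbens, and Wager (2018).

The example also shows that Theorem 1 must depend polynomially on $r$. Take $a=0$, $m=n$, and Walsh functions on $|\mathcal X|\asymp n^{3/2}$ points. Recording $X$ itself is a design of rank $r=|\mathcal X|$ with resolution $O(n^{-1/2})$. Replacement endpoints have accuracy at best $cn^{-1/4}$, so the ratio is at least $cr^{1/6}$.

## 7. Discussion

Avoiding the paradox is usually treated as the least one should ask of a surrogate, and replacing the clinical outcome as the most. For learned surrogates in convex models, Theorem 1 separates them only by the classical term $\omega$ and ordinary sampling error. This justifies the form of solution sought by Price et al. (2018): one published function, analysed like the clinical outcome. It also identifies the targeting step needed for future trials, which is to target at draws from a least favourable distribution of them.

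Where every replacement endpoint is inaccurate, a more elaborate analysis of a few scores will also be inaccurate. The future trial should then retain its raw markers.

The results have limits. We assume that a valid surrogate exists, and we address only the cost of learning it. The constants are large, and we give no efficient algorithm for the least favourable distribution. The best power of $r$ is located only between $1/6$ and $3/2$. Unconditional inference with an unknown marker law in the current study generally gives a non-convex model and is not covered. For classes that are not regular, an explicit necessary and sufficient condition for root-n surrogates remains open.

## Appendix A. Proof of Theorem 2

Put $N=100n^2$ and $\gamma=n^{-1/4}$. Let $X$ be uniform on $\{1,2\}\times\{1,\dots,N\}\times\{-1,1\}$, and call its first coordinate the block. Let $Y\in\{-1,1\}$. For $b\in\{-1,1\}^N$ and $\xi\in\{-1,1\}$, the regression function is
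$$\psi(1,x,z)=zb_x/2,\qquad \psi(2,x,z)=\xi\gamma zb_x .$$
Let $Q_b^1$ and $Q_b^0$ be uniform on the points $(2,x,b_x)$ and $(2,x,-b_x)$, respectively. Let $\mathcal Q$ be the convex hull of the trials $Q_b$. Its density ratios are at most 4, so $\omega=O(n^{-1/2})$ as in Section 5.

*An informative design.* On block 2 define
$$g(2,x,z)=\frac{4Nz}n\sum_iY_iz_i\,\mathbf 1\{X_i\text{ is in block 1},\ x_i=x\}.$$
Then $Eg(2,x,z)=zb_x$. For every $Q\in\mathcal Q$, we have $\operatorname{Var}(\Delta_Qg)\le64/n$ and $E\sigma_Q^2(g)\le1+8N/n$. An analyst who knows $\xi$ multiplies the report by $\xi\gamma$. The mean squared error is at most
$$\gamma^2\{64/n+2(1+8N/n)/m\}=O(1/n).$$

*No replacement endpoint.* Draw $b$ and $\xi$ uniformly and take $Q=Q_b$, so that $\tau=2\xi\gamma$. With probability at least $199/200$, the observed $x_i$ are distinct. On this event $\xi$ is uniform given $D$. Given $(D,\xi)$, the $b_x$ are independent. Their means are $Y_iz_i/2$ at sites observed in block 1, $\xi\gamma Y_iz_i$ at sites observed in block 2, and zero elsewhere.

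Fix such a $D$ and an output $f$. We may assume $\sigma_Q^2(f)\le m\gamma^2$, since otherwise it fails for every $b$. Put $f_x=\{f(2,x,1)-f(2,x,-1)\}/2$. Then
$$\Delta_Qf=\frac2N\sum_xb_xf_x,\qquad \sum_xf_x^2\le Nm\gamma^2 .$$
Given $\xi$, the variance of $\Delta_Qf$ is at most $4m\gamma^2/N\le\gamma^2/25$. By Cauchy–Schwarz, its two conditional means differ by at most $4\gamma^2\sqrt{nm/N}=0.4\gamma$.

Suppose the conditional success probability exceeded $1/4$ for both values of $\xi$. By Chebyshev's inequality, each mean would be within $1.4\gamma$ of $2\xi\gamma$. The means would then differ by at least $1.2\gamma$, a contradiction. The overall success probability is therefore at most $5/8+1/200<2/3$. ∎

## Appendix B. Proof of Theorem 3

By Theorem 1, lower bounds are needed only for replacement endpoints. Write $\mathcal F_\rho=\{f\in\mathcal F:\|f\|\le\rho\}$.

**LEMMA 3:** *Suppose a replacement endpoint has accuracy $\delta$ at level $1/2$. If $\rho>0$, $J=\lceil\rho\sqrt n\rceil$ and $k\ge2J$, then*
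$$d_k(\mathcal F_\rho)\le C\big(\delta\sqrt J+\delta J\sqrt{m/k}+\rho/\sqrt k\big).$$

*Proof.* Let $d=d_k(\mathcal F_\rho)>0$. Successively choose $u_1,\dots,u_k\in\mathcal F_\rho$, each at distance at least $d$ from the span of its predecessors. Gram–Schmidt gives centred orthonormal functions $h_1,\dots,h_k$ with $\langle u_i,h_i\rangle\ge d$.

Draw indices $I_1,\dots,I_J$ without replacement, and draw independent fair signs $\xi_j$. Set
$$\psi=J^{-1}\sum_j\xi_ju_{I_j}\in\mathcal F,\qquad h=J^{-1/2}\sum_j\xi_jh_{I_j}.$$
With $h_\pm$ the positive and negative parts of $h$, take
$$q^1=1+(h_+-P_Xh_+)/2,\qquad q^0=1+(h_--P_Xh_-)/2 .$$
Since $h$ is centred and $\|h\|=1$, this trial belongs to $\mathcal Q$. It has $q^0,q^1\ge3/4$ and $\Delta_Qf=\langle f,h\rangle/2$.

Let $\varphi$ be $\psi_n$ centred and scaled to unit norm, or zero if $\psi_n$ is constant. By (1), with probability at least $1/2$,
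$$\langle\psi,h\rangle\le2\delta+2\delta\sqrt m\,|\langle\varphi,h\rangle|. \tag{8}$$

Consider the data law obtained by deleting the $j$th term of $\psi$. The true law has a likelihood ratio with respect to it whose second moment is at most $\{1+4\rho^2/(3J^2)\}^n<4$. Under the deleted law, and given the other indices and signs, $I_j$ is independent of $\varphi$ and uniform on at least $k/2$ values. Bessel's inequality and Cauchy–Schwarz give $E|\langle\varphi,h_{I_j}\rangle|\le\sqrt{8/k}$ under the true law. Hence $|\langle\varphi,h\rangle|\le C\sqrt{J/k}$ with probability at least $0.9$.

The diagonal terms of $J^{3/2}\langle\psi,h\rangle$ sum to at least $Jd$. By Bessel's inequality, the sum of the off-diagonal terms has second moment at most $2J^2\rho^2/(k-1)$. Hence $\langle\psi,h\rangle\ge(d-C\rho/\sqrt k)/\sqrt J$ with probability at least $0.9$.

These two events intersect the event (8), which proves the lemma. ∎

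If $\mathcal F$ admits root-n surrogates, Theorem 1 lets us apply Lemma 3 with $m=n$ and $\delta=Cn^{-1/2}$ for every $n$.

*Part (a).* Take $\rho=1$ and $k=n\lceil\sqrt n\rceil$, with $n\ge2$. Then $d_k\le Cn^{-1/4}\le Ck^{-1/6}$. Monotonicity covers the other values of $k$.

*Necessity in (b).* By regularity, $(f-T_kf)/\kappa\in\mathcal F_{d_k}$ for all $f\in\mathcal F$. Therefore
$$d_{3k}\le\kappa\,d_k(\mathcal F_{d_k}). \tag{9}$$
Let $b_k=\sqrt k\,d_k$ and fix $L\ge4$. For $k\ge L$ with $d_k>0$, apply Lemma 3 with $\rho=d_k$ and $n=\lceil k/L\rceil$. Then $k\ge2J$, and (9) gives
$$b_{3k}\le C_1(\sqrt{LJ}+J),\qquad J\le1+b_k\sqrt{2/L},$$
where $C_1$ does not depend on $L$. Choose $L$ so that $C_1\sqrt{2/L}\le1/4$. Then $b_{3k}\le b_k/2+C_2$. Iteration and the monotonicity of $d_k$ show that $b_k$ is bounded.

*Sufficiency in (b).* The endpoint (7) has mean $T_k\psi$. Since $\|q^1-q^0\|\le2$, regularity gives
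$$\operatorname{Var}(\Delta_Q\psi_{n,k})\le\frac{4\kappa^2}n,\qquad E\,\psi_{n,k}(x)^2\le\frac{(1+\kappa)^2}4+\frac{\kappa k}n, \tag{10}$$
and $|\Delta_Q(T_k\psi-\psi)|\le2\kappa d_k$. By Markov's inequality, its accuracy at any fixed level is
$$O\big\{d_k+\sqrt{k/(nm)}+n^{-1/2}+m^{-1/2}\big\}.$$
Take $k=m=n$ and use Theorem 1(b). ∎

## Appendix C. Proof of Theorem 4

Let $k=k_*$, so that $d_k/\sqrt n\asymp k/(nm)\asymp\delta_*^2$.

*Part (a).* We combine a linear fit with a constrained fit of its residual, as Zhang (2013) does for prediction. Put $R=I-T_k$ and $v_j=R^*Rf_j$. Then $\|v_j\|\le Cd_k$.

Median-of-means estimates of $\langle v_j,\psi\rangle=E\{Yv_j(X)\}$ are simultaneously within $\lambda=Cd_k\sqrt{(\log M)/n}$ of their targets, with any prescribed probability below one. If $n$ is too small to form the blocks, the estimate zero suffices.

Choose $\hat\psi\in\mathcal F$ to minimize the largest discrepancy between $\langle v_j,\hat\psi\rangle$ and these estimates. On that event $u=\hat\psi-\psi$ lies in $2\mathcal F$ and satisfies
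$$\|Ru\|^2\le2\max_j|\langle v_j,u\rangle|\le4\lambda .$$

The endpoint $\psi_{n,k}+R\hat\psi$ differs from $\psi$ by $(\psi_{n,k}-T_k\psi)+Ru$. Also $|R\hat\psi|\le\kappa/2$. Together with (10), this gives accuracy
$$O\big\{\sqrt\lambda+\sqrt{k/(nm)}+n^{-1/2}+m^{-1/2}\big\},$$
as claimed.

*Part (b).* Apply Lemma 3 with $\rho=d_k$. The hypothesis makes both $n\delta_*^2$ and $m$ large. Thus $J\asymp n\delta_*^2$, $k\asymp mJ$, and $k\ge2J$. By (9), $d_k(\mathcal F_\rho)\ge cd_k$, and the term $\rho/\sqrt k$ can be absorbed. Hence $d_k\le C\delta\sqrt J$, which is $\delta\ge c\delta_*$.

If a design of rank $r$ has resolution $\varepsilon$, Theorem 1(a) now gives $c\delta_*\le C(\varepsilon+n^{-1/2}+m^{-1/2})$. The claim follows once the constant in the hypothesis is large enough. ∎

## References

Athey S, Chetty R, Imbens GW, and Kang H (2019). The surrogate index: combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. NBER Working Paper 26463.

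Athey S, Imbens GW, and Wager S (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society B* 80, 597–623.

Barron AR (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39, 930–945.

Benkeser D, Cai W, and van der Laan MJ (2020). A nonparametric super-efficient estimator of the average treatment effect. *Statistical Science* 35, 484–495.

Bibaut A, Kallus N, and Lal A (2024). Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140.

Bickel PJ and Ritov Y (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31, 1033–1053.

Chen H, Geng Z, and Jia J (2007). Criteria for surrogate end points. *Journal of the Royal Statistical Society B* 69, 919–932.

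Chen J and Ritzwoller DM (2023). Semiparametric estimation of long-term treatment effects. *Journal of Econometrics* 237, 105545.

Derumigny A and Schmidt-Hieber J (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics* 51, 1510–1533.

Donoho DL and Liu RC (1991). Geometrizing rates of convergence, II and III. *Annals of Statistics* 19, 633–701.

Forster J and Warmuth MK (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* 64, 76–102.

Hansen BB (2008). The prognostic analogue of the propensity score. *Biometrika* 95, 481–488.

Juditsky AB and Nemirovski AS (2009). Nonparametric estimation by convex programming. *Annals of Statistics* 37, 2278–2300.

Kim MP, Kern C, Goldwasser S, Kreuter F, and Reingold O (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS* 119, e2108097119.

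Margueritte A-U, Balcıoğlu AZ, Krijthe JH, Zachariah D, and Johansson FD (2026). Learning plug-in surrogate endpoints for randomized experiments. arXiv:2605.12051.

Miltersen PB, Nisan N, Safra S, and Wigderson A (1998). On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences* 57, 37–49.

Polyanskiy Y and Wu Y (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Prentice RL (1989). Surrogate endpoints in clinical trials: definition and operational criteria. *Statistics in Medicine* 8, 431–440.

Price BL, Gilbert PB, and van der Laan MJ (2018). Estimation of the optimal surrogate based on a randomized trial. *Biometrics* 74, 1271–1281.

Sion M (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8, 171–176.

Stijven F and Gilbert PB (2026). Evaluation of surrogate endpoints based on meta-analysis with surrogate indices. arXiv:2509.01737.

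van der Laan MJ, Polley EC, and Hubbard AE (2007). Super learner. *Statistical Applications in Genetics and Molecular Biology* 6(1).

VanderWeele TJ (2013). Surrogate measures and consistent surrogates. *Biometrics* 69, 561–569.

Zhang L (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Annals of Statistics* 41, 2149–2175.
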